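\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }

\begin{document}

\title{Rationality levels and global stability of heterogeneous Cournot duopolies with a high-cost gradient player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies three Cournot duopolies with unit-elastic demand and quadratic costs $c_ix_i^2$. The first firm follows a gradient rule with speed $\delta$, and the second firm is rational, is boundedly rational, or uses the local monopolistic approximation (LMA). Li and Jiang found that the rational rival gives the smallest region of local stability. We ask how the rivals rank for global stability, which also requires that every orbit with permanently positive outputs converge to the equilibrium. For $c_2\le c_1/3$, we prove that the regions of global stability are nested in the order of rationality, and that the rational rival gives strictly the largest. With a rational rival and $c_2\le 7c_1$, local stability implies global stability. With an LMA rival, a chaotic invariant set exists whenever $c_1\delta^2>2$, and this threshold is exact for $c_2\le c_1$. With a boundedly rational rival, the thresholds at which global stability first fails and chaos first appears both tend to $c_1\delta^2=82/25$ as $c_2/c_1\to0$. The chaotic sets are produced by repeated near-exits of the first firm and can coexist with a locally stable equilibrium.

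\medskip
Key Words: rationality level; heterogeneous duopoly; quadratic cost; global stability; topological horseshoe
\end{abstract}

\section{Introduction}

Each firm in a duopoly has to anticipate the other, so the evolution of the market depends on what the firms know. Puu \cite{Puu} showed that naive best responses can produce complicated dynamics under isoelastic demand. Much of the later work compares adjustment rules through the parameter regions where the Nash equilibrium is locally stable. Bischi et al.\ \cite{BNS} did so for the local monopolistic approximation (LMA). Tramontana \cite{Tramontana} matched a gradient player with a best responder, and Cavalli et al.\ \cite{CNT} matched it with an LMA player. Cavalli and Naimzada \cite{CN} compared best response mechanisms with different degrees of rationality.

For quadratic costs, local stability conditions were obtained by Li \cite{Li} and by Li and Su \cite{LS}. Li and Jiang \cite{LJ} fixed a gradient player as the first firm and compared a rational rival (Model GR), a boundedly rational rival (Model GB), and an LMA rival (Model GL). They found that the regions of local stability satisfy
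\begin{equation}\label{eq:localrank}
\mathrm{GR}\subsetneq\mathrm{GL}\subsetneq\mathrm{GB}.
\end{equation}
By this measure the best informed rival is the least stabilizing, which they regarded as counterintuitive.

Less is known far from the equilibrium. Bischi and Naimzada \cite{BN} studied the trajectories of a gradient duopoly that keep their economic meaning. Cavalli et al.\ \cite{CNT} found coexisting attractors under linear costs, and Ueda \cite{Ueda} observed numerically a 3-cycle alongside a stable equilibrium in a duopoly with asymmetric information. Naimzada and Tramontana \cite{NT} proved global stability for two LMA firms. Rigorous proofs of chaos in other Cournot games can be found in \cite{MPZ,CLP,LCNH}. We know of no global comparison of the three models in \eqref{eq:localrank}, and of no exact threshold for chaos in any of them.

It is natural to ask whether \eqref{eq:localrank} also ranks the rivals by their ability to rule out lasting fluctuations. We show that it does not. Call a model globally stable if its equilibrium is locally stable and attracts every orbit along which both outputs stay positive. Let $c_ix_i^2$ be the cost of firm $i$. For $c_2\le c_1/3$, we prove that the regions of global stability satisfy
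\[
\mathrm{GL}\subseteq\mathrm{GB}\subsetneq\mathrm{GR},
\]
and that the first inclusion is also proper if $c_2/c_1$ is small. This is the order of increasing rationality. For GL and GR, the local ranking is reversed at all costs with $c_2<c_1$.

More specifically, let $\delta$ be the adjustment speed. In Model GR, local stability implies global stability if $c_2\le7c_1$, and the implication fails for some speeds if $c_2\ge29c_1$. In Model GL with $c_2\le c_1$ there is a dichotomy: all positive orbits converge if $c_1\delta^2\le2$, and a chaotic invariant set exists otherwise. In Model GB the corresponding threshold tends to $82/25$ as $c_2/c_1\to0$. The reason for the difference is that a rival who reacts to past data can be caught with a low output when the first firm returns from the verge of exit. The first firm then overshoots and nearly exits again. No linearization at the equilibrium detects this.

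Section 2 presents the models. Section 3 analyzes global stability and chaos, and Section 4 compares the resulting regions. Section 5 gives numerical examples, and Section 6 concludes.

\section{Models}

The price is $1/(x_1+x_2)$, and firm $i$ earns $\Pi_i=x_i/(x_1+x_2)-c_ix_i^2$ with $c_i>0$. The first firm replaces $x_1$ by $x_1+\delta x_1\,\partial\Pi_1/\partial x_1$, where $\delta>0$. We use the rescaled quantities
\[
u=\sqrt{8c_1}\,x_1,\qquad v=\sqrt{8c_1}\,x_2,\qquad \lambda=\delta\sqrt{c_1/2},\qquad k=\sqrt{c_2/c_1},
\]
so that $c_1\delta^2=2\lambda^2$. Put
\[
\gamma(q)=\frac{4q}{(1+q)^2},\qquad T(u,v)=\frac{4v}{(u+v)^2}=\frac{\gamma(u/v)}{u}.
\]
The next output of the first firm is
\begin{equation}\label{eq:f}
f(u,v)=u+\lambda\bigl(\gamma(u/v)-u^2\bigr)=(1-\lambda u)\,u+\lambda u\,T(u,v).
\end{equation}
The best response $v=R(u)$ of the second firm is the positive root of
\begin{equation}\label{eq:R}
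4u=k^2v(u+v)^2,
\end{equation}
and its LMA response is
\[
L(u,v)=\frac{4(2v+u)}{8+k^2(u+v)^2}.
\]
Note that $L(u,v)=v$ exactly when $v=R(u)$. The three games of \cite{LJ} now read as follows.

\begin{model}[GR]
$u_{t+1}=f(u_t,v_t)$, \quad $v_{t+1}=R(u_{t+1})$.
\end{model}
\begin{model}[GB]
$u_{t+1}=f(u_t,v_t)$, \quad $v_{t+1}=R(u_t)$.
\end{model}
\begin{model}[GL]
$u_{t+1}=f(u_t,v_t)$, \quad $v_{t+1}=L(u_t,v_t)$.
\end{model}

We write $F$ for the map under discussion, $Q=(0,\infty)^2$, and $q_t=u_t/v_t$. The only fixed point in $Q$ is the Nash equilibrium $E=(u^*,u^*/k)$, where $u^*=2\sqrt k/(1+k)$.

An orbit is \emph{feasible} if it stays in $Q$ forever. In every model, a large enough $u_0$ gives $u_1<0$, so convergence can be required only of feasible orbits. A model is \emph{locally stable} if the eigenvalues at $E$ lie in the open unit disk. It is \emph{globally stable} if, in addition, every feasible orbit converges to $E$. It is \emph{chaotic} if $F$ has positive topological entropy on a compact invariant subset of $Q$. A chaotic model has uncountable scrambled sets in the sense of Li and Yorke \cite{BGKM}, so it is not globally stable.

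We collect some elementary facts. The function $\gamma$ increases on $(0,1]$, with $\gamma(1)=1$ and $\gamma(1/q)=\gamma(q)$. With $d=(1-q)/(1+q)$, we have
\begin{equation}\label{eq:gamma}
q\gamma'(q)=d(1-d^2)<2/5.
\end{equation}
The ratio $q=u/v$ parametrizes the graph of $R$:
\begin{equation}\label{eq:param}
u=\frac{2q^{3/2}}{k(1+q)},\qquad R(u)=\frac{2q^{1/2}}{k(1+q)},\qquad \frac{{\rm d}\log R}{{\rm d}\log u}=\frac{1-q}{3+q}\in(-1,1/3).
\end{equation}
Thus $R$ increases on $(0,1/k]$ and has maximum $1/k$. If $k\le1$, substituting $v=\sqrt u$ and $v=\gamma(u)$ in \eqref{eq:R} gives
\begin{equation}\label{eq:Rlow}
R(u)>\sqrt u\quad(0<u<1),\qquad R(u)\ge\gamma(u)\quad(u>0).
\end{equation}

We also need the local theory of \cite{LJ} in these variables. Take $d=(1-k)/(1+k)$ and set
\[
\alpha=1-f_u(E)=\lambda u^*(2-d),\qquad \beta=-f_v(E)R'(u^*)=\frac{\lambda u^*d^2}{2+d},\qquad \lambda_R=\frac{3+k}{4\sqrt k}.
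\]
Then $0\le\beta<\alpha$, and the multiplier of Model GR is $1-\alpha-\beta=1-2\lambda/\lambda_R$. The eigenvalues of the other models solve
\[
(z-1+\alpha)(z-\rho)+\beta(1-\rho)=0,
\]
where $\rho=0$ for GB and $\rho=L_v(E)\in(0,1)$ for GL. If $\lambda<\lambda_R$, then $\beta<1-|1-\alpha|$, so there is no root with $|z|\ge1$. Finally, the trace in Model GB is $1-\alpha$, so its local stability requires $\alpha<3$. For $k\le1$ we have $\alpha=2\lambda\sqrt k(1+3k)/(1+k)^2\ge2\lambda\sqrt k$. These observations give the following.

\begin{proposition}[cf.\ \cite{LJ}]\label{prop:local}
Model GR is locally stable if and only if $\lambda<\lambda_R$, and then so are Models GL and GB. If $k\le1$ and Model GB is locally stable, then $\lambda<3/(2\sqrt k)$.
\end{proposition}

Observe that $\lambda_R>1$ for $k<1$, and that $\lambda_R\to\infty$ as $k\to0$.

\section{Analysis of Global Stability and Chaos}

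\subsection{Model GR}

After one period the state lies on the graph of $R$, and $u_{t+1}=u_t+\lambda G(u_t)$. In terms of the parameter $q$ of \eqref{eq:param},
\[
G(u)=\gamma(q)-u^2=\gamma(q)(1-q^2/k^2).
\]
Since ${\rm d}u/{\rm d}q=\sqrt q\,(3+q)/(k(1+q)^2)$, the derivatives with respect to $u$ are
\begin{gather*}
G'=\frac{4k(1-q)}{\sqrt q\,(1+q)(3+q)}-2u,\qquad
G''=\frac{2k^2(3q^3-q^2-15q-3)}{q^2(3+q)^3}-2,\\
G'''=\frac{12k^3(1+q)^4(3+4q-q^2)}{q^{7/2}(3+q)^5}.
\end{gather*}
We have $G''<0$ for $q\le1$ and $G'<0$ for $q\ge1$. Hence $G$ has a single critical point, and its maximum is less than $1$. Let $\chi$ be the inverse of the decreasing branch of $G$. Then
\[
\chi(0)=u^*,\qquad -2\chi'(0)=\lambda_R,\qquad \chi'''=\frac{3(G'')^2-G'G'''}{(G')^5}.
\]
As $G'''>0$ for $q\le9/2$, the function $-\chi'$ is strictly convex on the corresponding range.

Let $k^2\le7$, and suppose that $0<a<b$ form a 2-cycle. Then $G(a)=-G(b)=D\in(0,1)$ and $b-a=\lambda D$. At $q=9/2$ we have $-G\ge\frac{72}{121}\cdot\frac{53}{28}>1$, so $b$ corresponds to some $q<9/2$. Since $b=\chi(-D)$ and $a\le\chi(D)$, convexity gives
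\[
\lambda D\ge\chi(-D)-\chi(D)=\int_{-D}^{D}(-\chi')>\lambda_RD.
\]
Thus there is no 2-cycle for $\lambda\le\lambda_R$.

Coppel's theorem \cite{Coppel} states that if a continuous self-map of a compact interval has no 2-cycle, then every orbit converges to a fixed point. Apply it to $\max\{u+\lambda G(u),0\}$ on a large interval $[0,M]$, with $G(0)=0$. A feasible orbit cannot tend to $0$, because $G(u)>0$ for small $u>0$. Therefore it tends to $E$.

Some bound on the cost ratio is necessary. At $q=k$, the formulas above give
\[
3(G'')^2-G'G'''=-\frac{48(1+k)^2(k^3+5k^2-41k-77)}{(3+k)^5},
\]
which is negative for $k^2\ge29$. In this case $-\chi'$ is strictly concave near $0$. For small $D>0$, the points $\chi(\pm D)$ then form a 2-cycle at the speed $\lambda=(\chi(-D)-\chi(D))/D<\lambda_R$. We have proved the following theorem.

\begin{theorem}\label{thm:gr}
If $c_2\le7c_1$, Model GR is globally stable if and only if it is locally stable, that is, if and only if
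\[
c_1\delta^2<\frac{(3+k)^2}{8k},\qquad k=\sqrt{c_2/c_1}.
\]
If $c_2\ge29c_1$, there are speeds at which it is locally but not globally stable.
\end{theorem}

\subsection{A Convergence Criterion for Models GL and GB}

Throughout this subsection, $k\le1$ and $F$ is the map of Model GL or GB. We compare the extreme values on a limit set, a familiar device for difference equations (see, e.g., \cite{KL}). The difficulty is that the first firm may overshoot.

Call a nonempty compact set $K\subset Q$ \emph{regular} if $F(K)=K$ and, for all $(u,v)\in K$, the second coordinate of $F(u,v)$ lies between $v$ and $R(u)$. The latter condition is automatic in Model GB. Let $K\ne\{E\}$ be regular, and let $u_\pm$ and $v_\pm$ be the extreme values of the coordinates on $K$.

The value $v_+$ is reached in one step from some $(u,v)\in K$. Either $v<v_+\le R(u)$ or $v=v_+=R(u)$. A symmetric statement holds for $v_-$, so
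\begin{equation}\label{eq:range}
[v_-,v_+]\subseteq R([u_-,u_+]).
\end{equation}
In particular $u_-<u_+$, and \eqref{eq:param} gives $v_+/v_-<u_+/u_-$. Choose $(a,v_a),(b,v_b)\in K$ with
\[
f(a,v_a)=u_+,\qquad f(b,v_b)=u_-.
\]
Then $u_-/v_a<u_+/v_b$. Since $\gamma(q)<\gamma(q')$ whenever $q<q'<1/q$, we obtain
\begin{equation}\label{eq:key}
u_-u_+<v_-^2\quad\Longrightarrow\quad\gamma(u_-/v_a)<\gamma(u_+/v_b).
\end{equation}

Suppose that $u_+\le\min\{1,1/\lambda\}$. Then \eqref{eq:f} is a convex combination on $K$, with positive weight on $T$. Hence $u_+\le T(a,v_a)\le T(u_-,v_a)$ and $u_-\ge T(b,v_b)\ge T(u_+,v_b)$, that is,
\[
\gamma(u_+/v_b)\le u_-u_+\le\gamma(u_-/v_a).
\]
But \eqref{eq:Rlow} and \eqref{eq:range} give $v_-^2>u_-\ge u_-u_+$, which contradicts \eqref{eq:key}. This proves the next lemma.

\begin{lemma}\label{lem:squeeze}
Let $k\le1$. A regular set on which $u\le\min\{1,1/\lambda\}$ equals $\{E\}$.
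\end{lemma}

From now on in this subsection, let $\lambda\le1$. We shall show that a feasible orbit converges if, for all large $t$,
\begin{equation}\label{eq:H}
\lambda u_t>1\quad\Longrightarrow\quad\tfrac23u_{t-1}\le v_t\le8.
\end{equation}

\step{Step 1: overshooting.}
Put $\Phi(u,v)=u-u^2+\gamma(u/v)$. The value $f(u,v)$ lies between $u$ and $\Phi(u,v)$. By \eqref{eq:gamma}, $\Phi$ decreases in $u$ for $u\ge1$. We claim that
\begin{equation}\label{eq:over}
\Phi(u,v)>1\quad\Longrightarrow\quad u<1,\quad \tfrac13u<v<3u,\quad v<2,\quad \Phi(u,v)\le1+u(1-u)\le\tfrac54.
\end{equation}
Indeed, $\Phi>1$ forces $u(1-u)>0$ and $\gamma(u/v)>3/4$. If $v\ge2$, then $\Phi(u,v)\le\Phi(u,2)<1$, because
\[
(u+2)^2\bigl(1-\Phi(u,2)\bigr)=\bigl(u^2+\tfrac32u-\tfrac74\bigr)^2+\tfrac14\bigl(9u^2-11u+\tfrac{15}4\bigr)>0.
\]
This proves \eqref{eq:over}. Moreover, $\lambda f(u,v)\le\lambda u(1-\lambda u)+\lambda^2$. So $\lambda u_t>1$ implies $\lambda u_{t-1}<1$, and consequently
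\begin{equation}\label{eq:over2}
\lambda u_t>1\quad\Longrightarrow\quad \lambda>\sqrt3/2\quad\text{and}\quad1<u_t\le\Phi(u_{t-1},v_{t-1}).
\end{equation}

Define $\tau(v)=T(\frac54,v)$ and $\Psi(v)=\Phi(\frac54,v)=\frac54(\tau(v)-\frac14)$. Both increase up to $v=5/4$ and decrease afterward. Direct evaluation gives
\begin{equation}\label{eq:values}
\tau(3/7)>3/5,\qquad\tau(7/2)>3/5,\qquad\Psi(6)>1/4,\qquad\Psi(8)>1/7.
\end{equation}
Consider a large $t$ with $\lambda u_t>1$, and write $u=u_{t-1}$ and $T_t=T(u_t,v_t)$. Note that $T_t<1$. If $v_t\le5/4$, then \eqref{eq:H}--\eqref{eq:over2} and $(1-u)(1+8u/15)^2\le e^{1/15}$ give
\[
T_t\ge\tau(2u/3)=\frac{128\,u}{75(1+8u/15)^2}\ge\tfrac32u(1-u)\ge\tfrac32(u_t-1).
\]
Since $u_{t+1}\ge\Phi(u_t,v_t)=u_t(T_t-(u_t-1))$, we conclude that
\begin{equation}\label{eq:land}
\lambda u_t>1,\ v_t\le5/4\quad\Longrightarrow\quad u_{t+1}\ge T_t/3.
\end{equation}
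If instead $5/4<v_t\le8$, then $u_{t+1}\ge\Psi(8)>T_t/7$. Using \eqref{eq:f} when $\lambda u_t\le1$, we get $u_{t+1}\ge\min\{u_t,T_t/7\}$ for all large $t$.

\step{Step 2: the limit set is regular.}
The bound $f\le u+\lambda(1-u^2)$ shows that every feasible orbit eventually satisfies $u_t\le5/4$. Also, $v_t\le\sqrt2/k$ for $t\ge1$ in both models. On this range,
\[
L_v=\frac{8(8-k^2v(u+v))}{(8+k^2(u+v)^2)^2}>0.
\]
As $L(u,v)-v$ has the sign of $R(u)-v$, the output $v_{t+1}$ lies between $v_t$ and $R(u_t)$ for large $t$.

By Step 1 and \eqref{eq:Rlow}, there is $c\in(0,1/2)$ such that, for large $t$,
\[
u_{t+1}\ge\min\{u_t,cv_t\},\qquad v_{t+1}\ge\min\{v_t,\sqrt{u_t},80/81\}.
\]
For $0<\varepsilon\le c^2$, the pair of inequalities $u_t\ge\varepsilon$, $v_t\ge\sqrt\varepsilon$ is therefore preserved. Hence the orbit has compact closure in $Q$, and its $\omega$-limit set $K$ is regular.

\step{Step 3: a lower bound on the limit set.}
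Assume $K\neq\{E\}$, and use the notation introduced above. Lemma \ref{lem:squeeze} gives $u_+>1$. Since $u_+\le\Phi(a,v_a)$, statement \eqref{eq:over} yields
\[
a<1,\qquad v_a<2,\qquad u_+\le1+a(1-a)<2-a.
\]
Similarly, $u_-\ge\Phi(b,v_b)$ and $T(b,v_b)\le b$. If $b<1$, then $\Phi(b,v_b)\ge T(b,v_b)\ge\Phi(1,v_b)$. So, for any $b$,
\begin{equation}\label{eq:lower}
u_-\ge\Phi(u_+,v_b)\ge\Psi(v_b).
\end{equation}
If $\lambda b\le1$, we also have $u_-\ge T(b,v_b)\ge\tau(v_b)$. If $\lambda b>1$, passing to the limit in \eqref{eq:H} and \eqref{eq:land} shows that $v_b\le8$, and that $u_-\ge\tau(v_b)/3$ when $v_b<5/4$.

Suppose $v_b<3/7$. Then $u_-\ge\tau(v_b)/3\ge\frac7{15}v_b>v_b^2$. This is impossible, since \eqref{eq:Rlow} and \eqref{eq:range} give $v_b\ge\min\{\sqrt{u_-},80/81\}$.

Suppose $v_b>7/2$. Then $u_-\ge3/v_b^2$. For $v_b\in(7/2,6]$ and $v_b\in[6,8]$, this follows from \eqref{eq:values} and \eqref{eq:lower}. For $v_b>8$, it follows from $u_-\ge\tau(v_b)>2/v_b$. Because $v_b\le1/k$, we get $u_-\ge3k^2$ and $k<2/7$. For $u\in[3k^2,5/4]$ we then have
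\[
\frac{2u}{(u+2)^2}\ge\frac{6k^2}{(9/4)^2}>k^2,
\]
which means $R(u)>2$. By \eqref{eq:range}, this contradicts $v_a<2$.

Therefore $3/7\le v_b\le7/2$, and \eqref{eq:values} and \eqref{eq:lower} give $u_-\ge7/16$.

\step{Step 4: the contradiction.}
From $u_+<2-u_-$ we get $u_-u_+<1-(1-u_-)^2$. In particular $u_+<1/u_-$, so \eqref{eq:Rlow} and \eqref{eq:range} give
\[
v_-\ge\gamma(u_-)=1-\frac{(1-u_-)^2}{(1+u_-)^2}\ge1-\frac{(1-u_-)^2}{2}.
\]
Hence $v_-^2>u_-u_+$, and \eqref{eq:key} applies. Using \eqref{eq:lower}, $u_++a<2$, and \eqref{eq:gamma}, we find
\begin{align*}
u_+-u_-&\le\Phi(a,v_a)-\Phi(u_+,v_b)\\
&=(u_+-a)(u_++a-1)+\gamma(a/v_a)-\gamma(u_+/v_b)\\
&<(u_+-a)+\gamma(a/v_a)-\gamma(u_-/v_a)\\
&\le(u_+-a)+\frac{2}{5u_-}(a-u_-)\le u_+-u_-.
\end{align*}
This contradiction shows that $K=\{E\}$ and establishes the criterion.

\begin{proposition}\label{prop:criterion}
Let $k\le1$ and $\lambda\le1$. A feasible orbit of Model GL or GB that satisfies \eqref{eq:H} for all large $t$ converges to $E$.
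\end{proposition}

\subsection{Model GL}

\step{Convergence for $k\le1$ and $\lambda\le1$.}
Suppose $\lambda u_t>1$. By \eqref{eq:over} and \eqref{eq:over2}, the preceding state is $(u,ru)$ with $u<1$ and $1/3<r<3$. Hence
\[
\tfrac23u\le\frac{4(2r+1)}{8+(1+r)^2}\,u\le v_t\le ru+\tfrac12u<8.
\]
By Proposition \ref{prop:criterion}, every feasible orbit converges.

\medskip
For larger speeds we use a standard horseshoe argument \cite{KKY,MPZ}, in a form that allows two return times. Let $\Sigma=[\varepsilon_1,\varepsilon_2]\times J\subset Q$ be a compact rectangle. A \emph{crossing} is a path in $\Sigma$ joining its two vertical sides.

\begin{lemma}\label{lem:horseshoe}
Let $K_1,K_2\subset\Sigma$ be disjoint compact sets such that the orbits from $K_i$ stay in $Q$ for $n_i\ge1$ periods. Suppose that, for each $i$, every crossing has a subpath in $K_i$ which $F^{n_i}$ maps to a crossing. Then the model is chaotic.
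\end{lemma}

\begin{proof}
Consider the map equal to $F^{n_i}$ on $K_i$. By nested subpaths, every sequence in $\{1,2\}^{\mathbb N}$ is the itinerary of some point. The points with infinite itineraries form a compact set. Together with their intermediate images, they form a compact forward invariant subset of $Q$. Two points whose itineraries first differ at the $j$th symbol lie in $K_1$ and $K_2$ at a common time less than $j\max\{n_1,n_2\}$. So the entropy is at least $(\log2)/\max\{n_1,n_2\}$.
\end{proof}

\step{Chaos for $\lambda>1$ and any $k$.}
Choose $\bar q\in(0,1)$ with $\lambda^2\gamma(\bar q)<1$. The map $F$ extends continuously to the closed quadrant minus the origin. As $v\to0$, uniformly for $q\in[\bar q,1]$,
\[
F(qv,v)\to(\lambda\gamma(q),0),\qquad F^2(qv,v)\to\Bigl(\lambda\gamma(q)\bigl(1-\lambda^2\gamma(q)\bigr),\,L(\lambda\gamma(q),0)\Bigr).
\]
Let $J\subset(0,\infty)$ be a compact interval whose interior contains all these values $L(\lambda\gamma(q),0)$. There are $\eta,\varepsilon>0$ such that every $(u,v)\in Q$ with $v\le3\eta$ and $q=u/v\le1$ has the following properties.
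\begin{enumerate}
\item[(i)] $F(u,v)\in Q$, and its output ratio is at least $2q/\bar q$.
\item[(ii)] If $q\ge\bar q$, then $F^2(u,v)\in\mathbb R\times J$. Its first coordinate exceeds $\varepsilon$ if $q=\bar q$ and is negative if $q=1$.
\end{enumerate}
Here (ii) follows from the limits above. Property (i) holds for small $\eta$, because $f\ge\gamma(q)\ge q$ and $L\le v(1+q/2)\le9\eta/2$.

Suppose that $v_m\le\eta$ and that $q_t\le1$ for $m\le t\le n$. We claim that $v_t\le3\eta$ throughout this period. Inductively, (i) shows that the ratios at least double, so $q_m+\dots+q_{t-1}\le2$. Hence $v_t\le\eta\prod_{j=m}^{t-1}(1+q_j/2)\le e\eta$, as claimed.

On the invariant axis $u=0$, we have $v_{t+1}^{-2}\ge v_t^{-2}+k^2/4$. Thus there is $m$ such that $v_m<\eta$ for all initial states in $\{0\}\times J$. By continuity, choose $\varepsilon_2\in(0,\varepsilon)$ so that the orbits from $(0,\varepsilon_2]\times J$ stay in $Q$ up to time $m$, with $v_m\le\eta$ and $q_m\le1$. On $\{\varepsilon_2\}\times J$ the ratio $q_m$ has a positive minimum. So there is $N>m$ such that each orbit from this segment has $q_t>1$ for some $t\in(m,N]$. Finally, choose $\varepsilon_1\in(0,\varepsilon_2)$ so that the orbits from $\{\varepsilon_1\}\times J$ have $q_t<\bar q$ for all $t\le N+1$.

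Set $\Sigma=[\varepsilon_1,\varepsilon_2]\times J$. For $n\in\{N,N+1\}$, define the compact sets
\[
D_n=\{z\in\Sigma: q_t\le1\text{ for }m\le t\le n\},\qquad C_n=\{z\in D_n:q_n\ge\bar q,\ F^{n+2}(z)\in\Sigma\}.
\]
By (i), $C_N$ and $C_{N+1}$ are disjoint. Follow a crossing from the left side. It starts in $D_n$ with $q_n<\bar q$ and ends outside $D_n$. At the end of its maximal initial segment in $D_n$ we have $q_n=1$, because $q_m<\dots<q_n$ on $D_n$. So it has a subpath in $D_n$ on which $q_n$ runs from $\bar q$ to $1$ within $[\bar q,1]$. By (ii), the image of this subpath under $F^{n+2}$ runs in $\mathbb R\times J$ from $u>\varepsilon_2$ to $u<0$, and hence contains a crossing. Lemma \ref{lem:horseshoe} applies to $C_N$ and $C_{N+1}$. Altogether, we obtain Theorem \ref{thm:gl}.

\begin{theorem}\label{thm:gl}
For all costs, Model GL is chaotic if $c_1\delta^2>2$. If $c_2\le c_1$ and $c_1\delta^2\le2$, every feasible orbit converges to $E$. In particular, for $c_2<c_1$, Model GL is globally stable if and only if $c_1\delta^2\le2$.
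\end{theorem}

For $c_2<c_1$, the equilibrium is locally stable at this threshold and somewhat beyond it, by Proposition \ref{prop:local}. Chaos therefore appears before the equilibrium bifurcates.

\subsection{Model GB}

Here the recovery from a near-exit has a rigid form. Introduce
\[
\theta=4\lambda^2k^2,\qquad w=\frac{u}{4\lambda\theta},\qquad y=\frac{v}{4\lambda}.
\]
Then $q_t=\theta w_t/y_t$, and the model becomes
\begin{equation}\label{eq:wy}
\frac{w_{t+1}}{w_t}=1-\lambda u_t+\frac1{y_t(1+q_t)^2},\qquad w_t=y_{t+1}(y_{t+1}+\theta w_t)^2.
\end{equation}
In particular, $y_{t+1}\le w_t^{1/3}\le y_{t+1}+\theta w_t$. For $t\ge1$, write $w_{t+1}=e_tw_t/w_{t-1}^{1/3}$, so that
\begin{equation}\label{eq:e}
e_t=\frac{w_{t-1}^{1/3}}{y_t}\Bigl(y_t(1-\lambda u_t)+\frac1{(1+q_t)^2}\Bigr).
\end{equation}
With $\mu=w_1/w_0$, repeated substitution gives the exact formulas
\begin{equation}\label{eq:five}
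\begin{gathered}
w_2=w_0^{2/3}\mu\,e_1,\qquad w_3=w_0^{1/3}\mu^{2/3}e_1e_2,\\
w_4=w_0^{1/9}\mu^{1/3}e_1^{2/3}e_2e_3,\qquad w_5=\mu^{1/9}e_1^{1/3}e_2^{2/3}e_3e_4.
\end{gathered}
\end{equation}
The power of $w_0$ cancels in $w_5$. So the first firm is back after five periods, however close to exit it has come. This resembles singularity confinement in discrete integrable systems \cite{GRP}.

To make this precise, take a sequence of parameters and initial states in $Q$. Assume that $w_0\to0$, that $\lambda$ and $\mu$ have positive finite limits, and that $k$ has a finite limit, possibly zero. From \eqref{eq:wy}--\eqref{eq:five} we obtain, successively for $t=1,2,3$,
\[
y_t\sim w_{t-1}^{1/3}\to0,\qquad q_t\to0,\qquad e_t\to1.
\]
It follows that $w_4\sim w_0^{1/9}\mu^{1/3}$ and $w_4/y_4\sim\mu^{1/9}$. One more step of \eqref{eq:wy} gives the next lemma.

\begin{lemma}\label{lem:recovery}
Far enough along such a sequence, the orbits stay in $Q$ up to time $5$, and
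\[
w_5\sim\frac{\mu^{1/9}}{(1+\theta\mu^{1/9})^2},\qquad u_5\sim\lambda\gamma(\theta\mu^{1/9}),\qquad y_5\sim\mu^{1/9}w_0^{1/27}.
\]
If moreover $k\to0$ and $\mu\to1$, then $w_5\to1$, $u_5\to0$, and $y_6\to1$.
\end{lemma}

\step{Convergence for $k\le1$ and $\lambda\le1$.}
We verify \eqref{eq:H} along a feasible orbit. We may assume that $\lambda>\sqrt3/2$ and, after discarding an initial segment, that $u_t\le5/4$ always. If $\lambda u_t>1$, then $u_{t-1}<1$ and $v_{t-1}<2$ by \eqref{eq:over} and \eqref{eq:over2}. Thus $v_t>\sqrt{u_{t-1}}$, which gives the lower bound in \eqref{eq:H}. If $k^2\ge1/162$, the upper bound follows from $R(1)\le8$.

Now let $k^2<1/162$, so that $\theta<1/40$. Call a time $t$ \emph{low} if $v_t<2$. All runs of low times, except possibly an initial one, are preceded by a time that is not low. After shifting time, it therefore suffices to prove that $v_{N+1}\le8$ whenever $1,\dots,N$ are low and $0$ is not.

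For $1\le t\le N$, we have $y_t<1/\sqrt3$ and $u_{t-1}/v_t=k^2(u_{t-1}+v_t)^2/4<1/60$. Since $w_{t-1}=y_t^3(1+u_{t-1}/v_t)^2$, this gives
\[
u_{t-1}<\tfrac1{30},\qquad w_{t-1}<\tfrac15,\qquad y_t\le w_{t-1}^{1/3}\le1.012\,y_t,\qquad e_t\le1.012(1+y_t)<\tfrac85.
\]
Also $29/30<\mu\le1+1/y_0\le3$. By \eqref{eq:five}, we get $w_1<3$ and $w_{j+1}/e_j<4$ for $1\le j\le\min\{N,4\}$.

If $N\ge6$, then for $j=1,\dots,4$ we have $q_j\le1.012\,\theta w_{j+1}/e_j<1/8$, so $e_j>3/4$ by \eqref{eq:e}. Hence $w_5>\frac{29}{30}(\frac34)^3>\frac15$, although time $6$ is low. This contradiction shows that $N\le5$. Consequently $w_N<8$ and $v_{N+1}\le4\lambda w_N^{1/3}<8$. By Proposition \ref{prop:criterion}, the orbit converges.

\step{An upper bound for $k^2\le1/3$.}
We show that global stability implies
\begin{equation}\label{eq:upper}
\lambda^2\le\max\Bigl\{\frac1{4k(1-k)},\frac{25}{21}\Bigr\}.
\end{equation}
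Suppose that the model is globally stable and \eqref{eq:upper} fails. The initial states of feasible orbits form the basin of $E$, which is a nonempty open proper subset of $Q$. Take a boundary point of this set in $Q$. Its orbit is not feasible, and by continuity it leaves $Q$ exactly at a point $(0,R(u))$ of the axis. By \eqref{eq:f}, the preceding output $u$ satisfies $1/\lambda<u<2$. So \eqref{eq:Rlow} gives $R(u)\ge\frac89\lambda^{-1/2}$.

There are thus feasible orbits whose initial states tend to $(0,R(u))$. Along them, $\mu$ tends to
\[
\bar\mu=1+\frac{4\lambda}{R(u)}\le1+\tfrac92\lambda^{3/2}\le\frac{10}k,
\]
where the last step uses Proposition \ref{prop:local}. Hence $s=k\bar\mu^{1/18}$ lies in $[k,7/10]$. The failure of \eqref{eq:upper} now gives $4\lambda^2s(1-s)>1$. By Lemma \ref{lem:recovery}, $v_5\to0$ and
\[
\lambda u_5\to\lambda^2\gamma(4\lambda^2s^2)=\Bigl(\frac{4\lambda^2s}{1+4\lambda^2s^2}\Bigr)^2>1.
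\]
Therefore $u_6<0$ far enough along the sequence, which contradicts feasibility.

\medskip
It remains to find the limiting threshold as $k\to0$. If $y_6\to1$ and $u_6/\lambda\to\zeta\in[0,1]$, with $\lambda$ tending to a positive limit, then \eqref{eq:f} gives
\begin{equation}\label{eq:P}
\frac{u_7}{u_6}=P(\zeta)+o(1),\qquad P(\zeta)=1+\frac{16}{(4+\zeta)^2}-\lambda^2\zeta.
\end{equation}
The minimum of $P$ on $[0,1]$ is $P(1)=41/25-\lambda^2$. Accordingly, put $\lambda_B=\sqrt{41}/5$.

\step{Convergence below $\lambda_B$ for small $k$.}
Fix $\bar\lambda\in(1,\lambda_B)$. Suppose that there are nonconvergent feasible orbits along a sequence of parameters with $k\to0$ and $1\le\lambda\le\bar\lambda$. We pass to subsequences whenever needed. Consider the compact set
\[
A=\{w\ge4/5,\ y\ge9/10,\ \lambda u\le1,\ v\le1/k\}.
\]
Two facts show that $A$ is forward invariant for small $k$.
\begin{enumerate}
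\item[(a)] If $y\ge9/10$, then $\lambda f(u,v)<1$. Indeed, put $p=\lambda u$. As $4\lambda^2<7$, we have $\lambda f\le p\,(1-p+y/(y+p/7)^2)$. For $p\le7/10$ this is at most $p(19/9-p)<1$. For $p\ge7/10$ it is at most $p(19/10-p)<1$.
\item[(b)] If $w\ge4/5$ and $u\le2$, the next value of $y$ is at least $9/10$. This holds for small $k$, because $R$ increases on $(0,2]$ and $(4/5)^{1/3}>9/10$.
\end{enumerate}
On $A$ we also have $T\ge1/v\ge k$, so $f\ge\min\{u,k\}$ and the bound $w\ge4/5$ is preserved. By Lemma \ref{lem:squeeze}, every orbit entering $A$ converges. We now show that our orbits enter $A$.

For $t\ge1$ we have $u_t\le\lambda+1/(4\lambda)<2$ and $v_t\le1/k$. Also $R(k)\to\infty$. If three consecutive such outputs $u_t$ exceed $k$, the third state lies in $A$ by (a). Otherwise, either $u_{t-1}>k\ge u_t$ for some $t\ge2$, or $u_t\le k$ for all $t\ge1$. In the first case, $1-\lambda k\le u_{t+1}/u_t\le1+4\lambda/R(k)$. In the second case, $u_t$ cannot always increase, since the orbit would then converge to $E$. So $1-\lambda k\le u_{t+1}/u_t\le1$ for some $t\ge1$. After shifting time, we may thus assume that $u_0\le k$, $\mu\to1$, and $w_0\to\omega\in[0,\infty]$.

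If $\omega=\infty$, the state at time $1$ lies in $A$ for small $k$.

If $0<\omega<\infty$, then for each fixed $t$, \eqref{eq:wy} gives $u_t\to0$, $w_t\to\omega_t$, and $y_{t+1}\to\omega_t^{1/3}$. Here $\omega_0=\omega_1=\omega$ and $\omega_{t+1}=\omega_t(1+\omega_{t-1}^{-1/3})$. This sequence increases to infinity, so the state at some fixed time lies in $A$ for small $k$.

If $\omega=0$, Lemma \ref{lem:recovery} gives $w_5\to1$, $u_5\to0$, and $y_6\to1$. Hence $w_6\ge w_5(1-\lambda u_5)\ge4/5$ and $u_6\le u_5+\lambda$. We may assume $u_6/\lambda\to\zeta\in[0,1]$. By \eqref{eq:P}, either $\zeta=0$ and $u_7/u_6\to2$, or $u_7$ has a positive limit. In both cases $w_7\ge4/5$. By (a) and (b), the state at time $7$ lies in $A$.

Each case contradicts nonconvergence. So all feasible orbits converge if $\lambda\le\bar\lambda$ and $k$ is small enough.

\step{Chaos above $\lambda_B$ for small $k$.}
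Fix $\lambda>\lambda_B$, and choose $\bar q\in(0,1)$ with $\lambda^2\gamma(\bar q)<1$. Put $\sigma=\theta w_0^{-1/27}$, and let $\Sigma$ be the rectangle of initial states with
\[
\bar q\le\sigma\le1/\bar q,\qquad k^{-1/2}\le v_0\le k^{-1}.
\]
As $k\to0$, we have $w_0\to0$ and $\mu\to1$ uniformly on $\Sigma$. Lemma \ref{lem:recovery} and \eqref{eq:P} then give, again uniformly,
\[
q_5=\sigma+o(1),\qquad u_6=\lambda\gamma(\sigma)+o(1),\qquad u_7=\lambda\gamma(\sigma)P(\gamma(\sigma))+o(1).
\]
Moreover, $v_7=R(u_6)\sim(4u_6/k^2)^{1/3}$ lies in $[k^{-1/2},k^{-1}]$. For small $k$, the output $u_7$ is negative where $\sigma=1$. On both vertical sides of $\Sigma$ it exceeds a positive constant, while $u_0\to0$ on $\Sigma$. Thus the parts of $\Sigma\cap F^{-7}(\Sigma)$ with $\sigma\le1$ and $\sigma\ge1$ are disjoint, and they satisfy Lemma \ref{lem:horseshoe} with $n_1=n_2=7$.

\medskip
Since $c_1\delta^2=2\lambda^2$, the four arguments can be summarized as follows.

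\begin{theorem}\label{thm:gb}
Model GB has the following properties.
\begin{enumerate}
\item If $c_2\le c_1$ and $c_1\delta^2\le2$, every feasible orbit converges to $E$.
\item If $c_2\le c_1/3$ and the model is globally stable, then
\[
c_1\delta^2\le\max\Bigl\{\frac1{2k(1-k)},\frac{50}{21}\Bigr\},\qquad k=\sqrt{c_2/c_1}.
\]
\item Fix $0<h<82/25$. For all sufficiently small $c_2/c_1$, the model is globally stable whenever $c_1\delta^2\le h$.
\item Fix $h>82/25$. For all sufficiently small $c_2/c_1$, the model is chaotic at $c_1\delta^2=h$.
\end{enumerate}
\end{theorem}

\section{Comparison of Global Stability Regions}

For given costs, let $\Delta_{GR}$, $\Delta_{GB}$, and $\Delta_{GL}$ be the sets of speeds $\delta$ at which the models are globally stable. If $k<1$, then $\lambda_R>1$, so all three models are locally stable for $\lambda\le1$. By Theorems \ref{thm:gr} and \ref{thm:gl}, the set $\Delta_{GL}$ corresponds to $\lambda\le1$, and $\Delta_{GR}$ corresponds to $\lambda<\lambda_R$. By Theorem \ref{thm:gb}, $\Delta_{GB}$ contains $\Delta_{GL}$, and it does so properly for small $k$ because $82/25>2$.

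If $k^2\le1/3$, then $(3+k)^2(1-k)>4$ and $(3+k)^2/(16k)>25/21$. Both left-hand sides decrease in $k$, so it suffices to check $k=1/\sqrt3$. Hence the right-hand side of \eqref{eq:upper} is less than $\lambda_R^2$. This gives the main result.

\begin{theorem}\label{thm:main}
If $c_2<c_1$, then $\Delta_{GL}\subseteq\Delta_{GB}$ and $\Delta_{GL}\subsetneq\Delta_{GR}$. If $c_2\le c_1/3$, then
\[
\Delta_{GL}\subseteq\Delta_{GB}\subsetneq\Delta_{GR}.
\]
Both of these inclusions are proper if $c_2/c_1$ is sufficiently small.
\end{theorem}

The advantage of the rational rival can be arbitrarily large. As $c_2/c_1\to0$, global stability first fails at
\[
c_1\delta^2=2\ \ (\mathrm{GL}),\qquad c_1\delta^2=\frac{82}{25}+o(1)\ \ (\mathrm{GB}),\qquad c_1\delta^2\sim\frac98\sqrt{\frac{c_1}{c_2}}\ \ (\mathrm{GR}).
\]

These values have a common interpretation. When both outputs are small and equal, the price is very high, and the gradient player jumps to $u\approx\lambda$. Whether it survives the next adjustment depends on the rival's output in the period of the jump. An LMA rival is still producing almost nothing, which gives the condition $f(\lambda,0)\ge0$, or $c_1\delta^2\le2$. After a near-exit, a boundedly rational rival with very low costs is producing about $4\lambda$, by Lemma \ref{lem:recovery}. This gives $f(\lambda,4\lambda)\ge0$, or $c_1\delta^2\le82/25$. A rational rival never allows the two outputs to be both small and equal, since $R(u)=u$ only at $u=1/k$.

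\section{Numerical Examples}

Table \ref{tab} evaluates the bounds of Section 3 for $c_1=1$. For each listed cost, all three models are locally stable at speeds below the value in the last column.

\begin{table}[htbp]
\centering
\caption{Supremum of the globally stable speeds $\delta$ for $c_1=1$, rounded to three decimals}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$c_2$ & Model GL & Model GB & Model GR\\ \hline
$1/4$ & $1.414$ & between $1.414$ and $1.543$ & $1.750$\\ \hline
$1/9$ & $1.414$ & between $1.414$ and $1.543$ & $2.041$\\ \hline
$1/100$ & $1.414$ & between $1.414$ and $2.357$ & $3.466$\\ \hline
\end{tabular}
\end{table}

The theorems also apply to parameter values used in \cite{LJ}. The point $(c_1,c_2,\delta)=(1,1/2,3/2)$ is listed there as locally stable for Model GL. At this point Model GL is chaotic, whereas Model GR is globally stable. For $c_1=1/2$ and $c_2=1$, the simulations of Model GL in \cite{LJ} show a stable 2-cycle from $\delta=1.870$ to $\delta=2.259$. By Theorem \ref{thm:gl}, a chaotic invariant set is already present for every $\delta>2$.

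\section{Concluding Remarks}

The finding that a rational rival is the least stabilizing describes small deviations from the equilibrium. When the gradient player's cost coefficient is at least three times that of its rival, the regions of global stability follow the order of rationality instead. The thresholds $2$ and $82/25$ come from the way the market recovers from a near-exit.

Our notion of global stability excludes lasting fluctuations with both firms active. It does not compare the sizes of the sets of initial states that lead to exit. The chaotic sets constructed here involve very small outputs, and we do not claim that they are attractors. We have not settled the comparison of GB and GR for $1/3<c_2/c_1\le1$, the ranking for $c_2>c_1$, or whether local stability implies global stability in Model GR for $7<c_2/c_1<29$.

\end{document}
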